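# On the hidden symmetries of image alignment in Cryo-EM: Molecule-Dependent Transport on the Projective Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector diffusion methods for Cryo-EM align pairs of similar images and synchronize the resulting O(2) relative poses. Their guarantees assume that optimal alignment is the parallel transport of the round sphere. We ask what the alignments of actual projections measure, and whether they still determine the poses. We consider smooth molecules whose noiseless images form an embedded copy of SO(3). Alignment then follows a molecule-dependent connection, which is the assumed one exactly when the molecule's Fourier rays depend conformally on their direction. We prove two negative results. First, we construct molecules whose local distances and alignments coincide to first order after non-rigid changes of the poses. Given a near-neighbour graph with polynomially small Gaussian errors, no estimator achieves pose correlation appreciably above $1/\sqrt3$ on all of them, although the poses are uniform. Second, for a Baire-generic molecule, no fixed smooth formula in finitely many eigenfunctions of the limiting diffusion operators returns the viewing directions on any open set of poses.

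## 1 Introduction

Cryo-Electron Microscopy (Cryo-EM) reconstructs a molecule from projections whose poses are unknown. Two images with close or opposite viewing directions nearly agree after a planar rotation or reflection. Vector Diffusion Maps (VDM) collect these alignments in a graph connection Laplacian and extract geometric information from its eigenvectors [2–5]. Cesa, Behboodi, Cohen and Welling [1] argued that including reflections leaves only a global O(3) ambiguity. They proved that three eigenvectors recover the poses, provided the graph Laplacian converges to the connection Laplacian of the round projective plane.

This proviso identifies two different objects. The algorithm *measures* the transformation that minimizes a distance between images. The theory *analyses* parallel transport, which depends on the poses alone. Both are close to the identity for close poses, but synchronization uses precisely their small deviation from the identity. We therefore ask: **are the measured O(2) relative poses sufficient for synchronization?**

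**Contributions and Outline** In Sec. 2.1, we describe the local geometry of the projections of a smooth molecule and characterize when alignment agrees with parallel transport to first order. In Sec. 2.2, we construct ambiguities beyond O(3) for a family of molecules. They give a lower bound for every estimator based on slightly noisy local alignments and distances. In Sec. 3, we show that spectral estimators, in their continuum limit, are biased for a generic molecule. Sec. 5 gives explicit examples, and the proofs are in the Appendix.

### 1.1 The imaging model

A *molecule* is a real smooth function $\Psi$ supported in the unit ball. The space $\mathcal M$ of molecules has the $C^\infty$ topology. A property is *generic* if it holds outside a countable union of nowhere dense sets.

A pose $g=(\boldsymbol x,\boldsymbol y,\boldsymbol z)\in\mathrm{SO}(3)$ produces the image

$$o_g(p)=\int\Psi(p_1\boldsymbol x+p_2\boldsymbol y+t\boldsymbol z)\,dt .$$

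Let $H\cong\mathrm O(2)$ be generated by the rotations $r_\theta$ about the third axis and by $r_y=\mathrm{diag}(-1,1,-1)$. It acts on images by $h.o_g=o_{gh^{-1}}$. As in [1, Eq. 6], the measured relative poses and distances are

$$h_{ij}=\arg\min_{h\in H}\|o_{g_j}-h.o_{g_i}\|_2,\qquad d_{ij}=\min_{h\in H}\|o_{g_j}-h.o_{g_i}\|_2. \tag{1}$$

Adding a radial function to $\Psi$ changes neither quantity, so negative values of $\Psi$ are immaterial.

We call $\Psi$ *regular* if $g\mapsto o_g$ is an embedding. A regular molecule has no rotational symmetry. Regular molecules form an open set, which is dense by Lemma B.2.

The *ray* of $\Psi$ in the direction $u\in\mathcal S^2$ is the function $F(u):r\mapsto\widehat\Psi(ru)$. It lies in $\mathcal K=L^2((0,\infty),r\,dr/4\pi)$, which we regard as a real Hilbert space. With $e_\theta=(\cos\theta,\sin\theta,0)$, the Fourier slice theorem gives

$$\|o_g-o_{g'}\|_2^2=\frac1\pi\int_0^{2\pi}\|F(ge_\theta)-F(g'e_\theta)\|^2\,d\theta. \tag{2}$$

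The *ray tensor* is $T_u(v,v)=\|dF_u(v)\|^2$. It belongs to the Fréchet space $\mathcal T$ of smooth symmetric 2-tensors on $\mathcal S^2$ that are invariant under $u\mapsto-u$. We write $I$ for the round metric. The operators $\nabla$, $\operatorname{div}$ and $\operatorname{tr}$ refer to $I$.

## 2 On the geometry of the measured relative poses

Suppose a pose moves with angular velocity $\xi\in\mathbb R^3$, so that $\dot g g^{-1}v=\xi\times v$. By Eq. 2, its image moves with squared speed $\xi^TG(\boldsymbol z)\xi$, where

$$G(\boldsymbol z)=\frac1\pi\int_{u\perp\boldsymbol z}S(u)\,du,\qquad \xi^TS(u)\xi=T_u(\xi\times u,\xi\times u). \tag{3}$$

The integral is over a great circle, with respect to arc length. For a regular molecule, $G$ is an $H$-invariant Riemannian metric on SO(3). We split it into blocks along $\boldsymbol z$ and $\boldsymbol z^\perp$:

$$G=w\,\boldsymbol z\boldsymbol z^T+\boldsymbol z b^T+b\boldsymbol z^T+c .$$

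Here $w$ is a function, $b$ is a tangent vector field and $c\in\mathcal T$. Eq. 3 defines these objects for every $T\in\mathcal T$, whether or not $T$ comes from a molecule.

### 2.1 Relative poses from images: a molecule-dependent connection

Let $\Psi$ be regular. Obtain $g_i$ by rotating $g_j$ through a small angle $t$ about a unit vector $\xi\perp\boldsymbol z_j$. This is parallel transport, so the usual model predicts that $h_{ij}$ is the identity. Minimizing $(t\xi+\theta\boldsymbol z)^TG(t\xi+\theta\boldsymbol z)$ over $\theta$ gives instead

$$h_{ij}=r_{t\,a\cdot\xi+O(t^2)},\qquad d_{ij}^2=t^2\,\xi^T\tilde c\,\xi+O(t^3),\qquad a=\frac bw,\quad \tilde c=c-\frac{bb^T}{w}. \tag{4}$$

Thus $a$ is the first-order error of the parallel transport model. The first theorem shows how the blocks of $G$ constrain each other.

**Theorem 2.1.**

(a) *For every $T\in\mathcal T$,*

$$b=-\tfrac12\operatorname{div}c,\qquad w=\operatorname{tr}c-\operatorname{div}b. \tag{5}$$

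(b) *The map $T\mapsto c$ is a linear homeomorphism of $\mathcal T$ that commutes with* O(3).

(c) *Every positive definite $T\in\mathcal T$ is the ray tensor of a nonnegative regular molecule.*

In particular, every $c$ close enough to $I$ comes from a molecule. The next result identifies the molecules for which the usual model is right.

**Theorem 2.2.** *A regular molecule has $a\equiv0$ if and only if $T=\lambda I$ for some function $\lambda$ on $\mathcal S^2$. These molecules form a nowhere dense set.*

The condition says that each Fourier ray changes at the same rate in whichever direction it is tilted. Both proofs are in Apx. A and B.

### 2.2 Relative poses in O(2): an obstruction to synchronization

A wrong model could leave the poses identifiable by some other method. We now show that identifiability itself can fail.

**Global O(3) ambiguity** The maps $g\mapsto Rg$ and $g\mapsto Rgr_\pi$, with $R\in\mathrm{SO}(3)$, correspond to rotating and mirroring the molecule [1]. We call these maps *rigid*. We score an estimate by the correlation of [1], maximized over the two chiralities:

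$$\mathrm{corr}=\max_{\theta\in\{0,\pi\}}\frac1{N\sqrt3}\Big\|\sum_{i=1}^N g_i(\hat g_ir_\theta)^{-1}\Big\|_F .$$

Replacing each true pose $g_i$ by $r_{\theta_i}g_i$, with independent uniform angles $\theta_i$, scores $1/\sqrt3$ asymptotically. This is the score of an estimate that has lost all azimuths about one molecular axis.

**The noisy synchronization graph** Draw $N$ independent uniform poses. For each pair $i<j$, add independent $\mathcal N(0,\tau^2)$ errors to $d_{ij}$ and to the angle of $h_{ij}$. Keep the pairs whose perturbed distance is at most $\epsilon$, and reveal both perturbed values for those pairs. We assume

$$\tau\le\epsilon/\log N,\qquad N\epsilon^4/\tau\to0. \tag{6}$$

For example, take $\epsilon=N^{-0.45}$ and $\tau=N^{-0.75}$. A typical image then has order $N^{0.1}$ neighbours, and the errors are much smaller than the typical edge length.

**Theorem 2.3.** *For every $\eta>0$ there are finitely many nonnegative regular molecules $\Psi_\sigma$ and diffeomorphisms $\Phi_\sigma$ of* SO(3) *with the following properties.*

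(a) *Each $\Phi_\sigma$ preserves Haar measure and commutes with the right action of $H$. The metric $\Phi_\sigma^*G_\sigma$ does not depend on $\sigma$, but $\Phi_\sigma\Phi_{\sigma'}^{-1}$ is not rigid for $\sigma\ne\sigma'$.*

(b) *Under Eq. 6, every estimator that sees only the noisy synchronization graph satisfies*

$$\limsup_{N\to\infty}\ \min_\sigma\ \mathbb E_{\Psi_\sigma}[\mathrm{corr}]\le\frac1{\sqrt3}+\eta .$$

The estimator may know the list of molecules and use unlimited computation. Part (b) thus applies to the whole pipeline of [1], including multi-frequency denoising, when it is run on this graph.

**Twist ambiguity** The maps $\Phi_\sigma$ rotate each latitude of the viewing sphere by a different angle. On each of several latitude bands, the local geometry determines the size of the twist but not its sign. The signs are independent, so the relative azimuth of distant bands is lost. The proof is in Apx. C.

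## 3 Vector Diffusion Maps with measured relative poses

The molecules of Theorem 2.3 are special. In this section we show that spectral estimators are biased for a generic molecule too.

### 3.1 The limit operators

Let $X$ be the derivative along in-plane rotations. For a function $\varphi$ on SO(3), define $D\varphi\in\boldsymbol z^\perp$ as follows: $D\varphi\cdot v$ is the derivative of $\varphi$ along the angular velocity $\xi-(a\cdot\xi)\boldsymbol z$, where $\xi=\boldsymbol z\times v$. By Eq. 4, $D$ differentiates along optimally aligned images.

Put $\Lambda=\det\tilde c$. Fix smooth weights $f_0,f_1>0$ and $f_2\ge0$, each a function of $(\boldsymbol z,w,\Lambda)$. Define the symmetric operator $\mathcal L$ on $L^2(f_0\,dg)$ by

$$\int f_0\,\varphi\,\mathcal L\varphi\,dg=\int\big(f_1\,D\varphi^T\tilde c\,D\varphi+f_2\,(X\varphi)^2\big)\,dg. \tag{7}$$

An *eigenfunction of frequency $k$* is a real function with $\mathcal L\varphi=\lambda\varphi$ and $X^2\varphi=-k^2\varphi$. These are the continuum counterparts of the eigenvector components of the frequency-$k$ matrices in [1].

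Eq. 7 comes from the usual expansion of a graph Laplacian [5, 6]. By Eq. 4, the neighbours of a viewing direction fill an ellipse $\{v:\Lambda\,v^T\tilde c^{-1}v\le\epsilon^2\}$. Averaging over this ellipse gives the weights in Table 1. Dependence on $\boldsymbol z$ accommodates any fixed smooth positive viewing density. We take $\mathcal L$ as the definition of the infinite-sample limit.

*Table 1: Weights for uniform poses, up to constants.*

| Construction | $f_0$ | $f_1$ | $f_2$ |
|---|---|---|---|
| $K$ nearest neighbours | $1$ | $\Lambda^{-1/2}$ | $0$ |
| Fixed radius | $\Lambda^{-1/2}$ | $\Lambda^{-3/2}$ | $0$ |
| Fixed radius, density normalized | $\Lambda^{1/2}$ | $\Lambda^{-1/2}$ | $0$ |
| Laplace–Beltrami operator of $G$ | $(w\Lambda)^{1/2}$ | $(w/\Lambda)^{1/2}$ | $(\Lambda/w)^{1/2}$ |

### 3.2 Generic bias

A *readout* is a smooth map $\Theta$ from an open subset of $\mathbb R^n\times\mathbb R^{n'}$ to $\mathbb R^3$. Its first argument receives the values of $n$ eigenfunctions. Its second argument $\zeta$ holds parameters that may be fitted to the molecule, such as a global rotation or the coefficients of a linear combination.

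**Theorem 3.1.** *Fix the weights and a readout $\Theta$. For a generic molecule, there are no eigenfunctions $\varphi_1,\dots,\varphi_n$ of any frequencies, no parameter $\zeta$ and no nonempty open set $U\subset\mathrm{SO}(3)$ such that*

$$\Theta(\varphi_1(g),\dots,\varphi_n(g),\zeta)=\boldsymbol z\qquad\text{for all }g\in U. \tag{8}$$

**Corollary 3.2.** *For a generic molecule and each operator in Table 1, the following hold.*

(a) *The viewing direction computed from three frequency-one eigenvectors, as in the final synchronization of [1], is not correct up to* O(3) *on any nonempty open set of poses.*

(b) *The multi-frequency similarity estimator [1, Eq. 9] does not equal $\langle\boldsymbol z,\boldsymbol z'\rangle$ on any nonempty open set of pairs where it is defined.*

Both estimators are exact in the ideal model $a=0$, $\tilde c=I$ [1]. The proof, in Apx. D, compares regularities. Eq. 8 would force the divergence of $f_1\tilde c$ to be as smooth as the coefficients of $\mathcal L$. Theorem 2.1 supplies perturbations of the molecule for which it is not.

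### 3.3 Limitations

Our results do not contradict the theorems of [1–4], which hold within the parallel transport model. They concern the validity of that model.

Theorem 2.3 is a worst-case statement about molecules whose images vary slowly with the azimuth. It makes no identifiability claim for a typical molecule. Part (b) needs a local graph and some noise, since exact distances contain higher-order information. It does not apply to methods that use the images themselves, such as common lines.

Theorem 3.1 concerns the limit operators of the measured graph, and we do not prove spectral convergence to them. It does not treat a second diffusion on a denoised graph. It also gives no size for the bias, which may be small for real proteins.

## 4 Related Works

Parallel transport was proposed as a model of image alignment by Singer, Zhao, Shkolnisky and Hadani [2], and analysed by Hadani and Singer [3]. Fan, Gao and Zhao [4] extended the analysis to several frequencies, and Cesa et al. [1] extended it to reflections and pose recovery. The spectral convergence theorem of Singer and Wu [6] allows a general connection, which it takes as given.

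The closest earlier work is that of Giannakis, Schwander and Ourmazd [7]. They computed the metric that scattering images induce on SO(3), split it into a homogeneous part and an object-dependent part, and estimated orientations from nine eigenfunctions. Winter, Saalmann and Rost [8] showed why this approach fails for realistic molecules in diffraction imaging. The dependence of the metric on the object is therefore known. To our knowledge, the criterion of Theorem 2.2, the lower bound of Theorem 2.3 and the obstruction of Theorem 3.1 are new.

In planar tomography, the ordering of the projections and the uniformity of their angles together determine the angles [9]. Theorem 2.3 shows that local geometry and uniformity can be insufficient in three dimensions.

We borrow several classical ideas. The connection in Eq. 4 is the mechanical connection of a group action [10]. Eq. 5 reflects the same geometry as the infinitesimal common line equation [11]. Our constructions use Nash's embedding theorem [12] and the moment conditions of the Radon transform [13]. The lower bound uses a hypercube of hypotheses, as in Assouad's method.

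## 5 Examples

Our examples are analytic. Let $\beta$ and $\alpha$ be the colatitude and longitude of $\boldsymbol z$, with unit coordinate vectors $e_\beta$ and $e_\alpha$.

### 5.1 A molecule with three radial profiles

Take $F(u)=u_1\hat\rho_1+u_2\hat\rho_2+2u_3\hat\rho_3$, with orthonormal profiles as in Apx. B. Then $T=I+3\,du_3^2$ and $c=(1+3\cos^2\beta)I$. Eq. 5 gives

$$a=\frac{3\sin\beta\cos\beta}{2+3\sin^2\beta}\,e_\beta .$$

For a short step along the latitude $\beta=45^\circ$, the measured alignment differs from parallel transport by $3/7$ of the step length.

### 5.2 An ideal spectrum with wrong poses

One might hope to detect the bias from the eigenvalues. This is not always possible.

**Proposition 5.1.** *There are nonnegative regular molecules, with $T$ arbitrarily close to $I$, that have the following property. There is a non-rigid, Haar-preserving, $H$-equivariant diffeomorphism $\Phi$ such that, in the coordinate $\Phi^{-1}(g)$, the nearest-neighbour operator of Table 1 is exactly that of the ideal model.*

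All frequencies then have the eigenvalues and multiplicities predicted in [1], but synchronization returns $\Phi^{-1}(g_i)$ in place of $g_i$. The construction, in Apx. E, depends on an arbitrary small function of one variable.

## 6 Conclusions and Discussion

Aligning projections measures a connection that depends on the molecule. It is the round one only under a conformality condition, and for a generic molecule the limiting spectral estimators are biased. For some molecules, the local geometry has ambiguities beyond O(3) that no estimator can resolve from a slightly noisy neighbour graph. A guarantee for O(2) synchronization on projection images therefore needs an assumption on the molecule or information beyond that graph.

## References

[1] G. Cesa, A. Behboodi, T. Cohen, M. Welling. On the symmetries of the synchronization problem in Cryo-EM: Multi-frequency vector diffusion maps on the projective plane. NeurIPS, 2022.

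[2] A. Singer, Z. Zhao, Y. Shkolnisky, R. Hadani. Viewing angle classification of cryo-electron microscopy images using eigenvectors. SIAM J. Imaging Sci. 4, 2011.

[3] R. Hadani, A. Singer. Representation theoretic patterns in three-dimensional cryo-electron microscopy II. Found. Comput. Math. 11, 2011.

[4] Y. Fan, T. Gao, Z. Zhao. Representation theoretic patterns in multi-frequency class averaging for three-dimensional cryo-electron microscopy. arXiv:1906.01082.

[5] A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. Comm. Pure Appl. Math. 65, 2012.

[6] A. Singer, H.-T. Wu. Spectral convergence of the connection Laplacian from random samples. arXiv:1306.1587.

[7] D. Giannakis, P. Schwander, A. Ourmazd. The symmetries of image formation by scattering. I. arXiv:1009.5035.

[8] M. Winter, U. Saalmann, J. M. Rost. Enhancing scattering images for orientation recovery with diffusion map. Opt. Express 24, 2016.

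[9] R. Coifman, Y. Shkolnisky, F. Sigworth, A. Singer. Graph Laplacian tomography from unknown random projections. IEEE Trans. Image Process. 17, 2008.

[10] A. Guichardet. On rotation and vibration motions of molecules. Ann. Inst. H. Poincaré 40, 1984.

[11] P. Elbau, M. Ritsch-Marte, O. Scherzer, D. Schmutz. Motion reconstruction for optical tomography of trapped objects. Inverse Problems 36, 2020.

[12] J. Nash. The imbedding problem for Riemannian manifolds. Ann. of Math. 63, 1956.

[13] S. Helgason. *The Radon Transform*, 2nd ed. Birkhäuser, 1999.

[14] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

# APPENDIX

## A The structure of the image metric

**Proof of Theorem 2.1(a)** Eq. 3 identifies $\mathcal T$ with the smooth, even, symmetric matrix fields $S$ that satisfy $S(u)u=0$. Take any smooth, even, symmetric $S$, and extend $G$ to $\mathbb R^3\setminus0$ by

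$$G(y)=\frac1\pi\int_{\mathcal S^2}S(u)\,\delta(u\cdot y)\,du .$$

This extension is homogeneous of degree $-1$. Its Euclidean divergence is

$$\operatorname{Div}G(y)=\frac1\pi\int_{\mathcal S^2}S(u)u\;\delta'(u\cdot y)\,du. \tag{9}$$

Let $v_1,v_2$ be an orthonormal frame that is geodesic at $\boldsymbol z$, so that $\partial_{v_i}v_i=-\boldsymbol z$ there. Then

$$\operatorname{Div}G=-G\boldsymbol z+\sum_i\big(\partial_{v_i}(Gv_i)+G\boldsymbol z\big)=(w+\operatorname{div}b-\operatorname{tr}c)\boldsymbol z+2b+\operatorname{div}c .$$

So Eq. 5 is equivalent to $\operatorname{Div}G=0$, which follows from $S(u)u=0$.

**Proof of Theorem 2.1(b)** By the Funk–Hecke formula, the kernels $\delta$ and $\delta'$ act on harmonics of degree $l$ by $2\pi P_l(0)$ and $-2\pi P_l'(0)$, where $P_l$ is the Legendre polynomial. For even $l$, we have $|P_l(0)|\asymp(1+l)^{-1/2}$. Hence the great-circle transform is a homeomorphism of the smooth even functions. For odd $l$, we have $P_l'(0)\neq0$. Hence the transform in Eq. 9 is injective on odd functions.

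Given $c\in\mathcal T$, define $b$ and $w$ by Eq. 5. Invert the great-circle transform on each entry of $G$ to obtain $S$. Since $\operatorname{Div}G=0$, the odd function $S(u)u$ vanishes. This gives a continuous inverse of $T\mapsto c$. All the steps commute with O(3). ∎

**Proof of Theorem 2.2** If $T=\lambda I$, then $S(u)=\lambda(u)(\mathrm{Id}-uu^T)$. Thus $S(u)\boldsymbol z=\lambda(u)\boldsymbol z$ for $u\perp\boldsymbol z$. It follows that $b=0$, and that $w$ is the great-circle transform of $\lambda/\pi$.

Conversely, suppose $b=0$. Choose the even function $\lambda$ for which $\lambda I$ gives the same $w$ as $T$. The tensor $T-\lambda I$ has $b=0$ and $w=0$. By Eq. 5, its block $c$ is trace-free and divergence-free. Such a tensor is the real part of a holomorphic quadratic differential on the sphere, so it vanishes. By Theorem 2.1(b), $T=\lambda I$.

Finally, $\{\operatorname{div}c=0\}$ is a proper closed subspace of $\mathcal T$. Nowhere density follows from Lemma B.2. ∎

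## B Constructing molecules

**Lemma B.1.** *Let $T\in\mathcal T$ be positive definite, and let $\mathcal K_0\subset\mathcal K$ be finite-dimensional. There is a molecule $\Psi$, supported in the ball of radius $1/2$, that has ray tensor $T$ and rays orthogonal to $\mathcal K_0$. Moreover, $\Psi_0+t\Psi$ is regular whenever $t\ne0$ and the rays of $\Psi_0$ lie in $\mathcal K_0$.*

*Proof.* **Step 1: a sum of squares.** Choose $\kappa>0$ with $T-2\kappa I$ positive definite. By Nash's theorem, every smooth metric on a closed manifold is induced by a smooth map into some Euclidean space. Apply this on the projective plane and expand the map in the real spherical harmonics $Y_1,Y_2,\dots$ of even degree, ordered by degree. This gives

$$T-2\kappa I=\sum_{p,q}C_{pq}\,dY_p\,dY_q ,$$

where $C$ is positive semidefinite and decays faster than any power of $\max(p,q)$.

The part with $p,q\le n_0$ is a finite sum of squares of differentials of even polynomials. For each remaining term, use

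$$C_{pq}\,dY_p\,dY_q=\tfrac12|C_{pq}|\big(d(Y_p\pm Y_q)^2-dY_p^2-dY_q^2\big),\qquad -dY_p^2=\sum_{p'}dY_{p'}^2-\kappa_pI .$$

Here $\pm$ is the sign of $C_{pq}$, and $p'$ runs over the other harmonics of the same degree as $Y_p$. The constants $\kappa_p$ grow polynomially. For large $n_0$, the subtracted multiples of $I$ therefore total at most $\kappa I$. Since $I=\sum_\nu du_\nu^2$, we obtain

$$T=\sum_jdQ_j^2,\qquad \sum_j(j+\deg Q_j)^k\,\|Q_j\|_\infty<\infty\quad\text{for every }k .$$

The first three $Q_j$ are the same positive multiple of $u_1,u_2,u_3$. The others are even polynomials, listed in order of $\max(p,q)$.

**Step 2: radial profiles.** We choose real functions $\rho_j\in C_c^\infty(-\frac12,\frac12)$ inductively. Each must have the parity of $Q_j$ and vanishing moments up to order $\deg Q_j$. Its Fourier transform $\hat\rho_j$ must be a unit vector of $\mathcal K$, orthogonal to $\mathcal K_0$ and to the earlier $\hat\rho_i$.

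These requirements impose fewer than $n_j=j+\deg Q_j+\dim\mathcal K_0+1$ real linear conditions. So we can find $\rho_j$ in the span of $n_j$ disjoint translates of a fixed bump, rescaled to width $1/(2n_j)$, placed in $(0,\frac12)$ and extended by parity.

The support condition gives $\|\hat\rho_j\|_\infty\le\|\rho_j\|_2$. Plancherel's formula then gives $(2\pi-2)\|\rho_j\|_2^2\le\int|r||\hat\rho_j|^2dr=8\pi$. Hence $\|\rho_j\|_{C^k}\le C_kn_j^{k+1}$.

**Step 3: the molecule.** Put

$$\Psi_j(y)=-\frac1{8\pi^2}\int_{\mathcal S^2}Q_j(u)\,\rho_j''(u\cdot y)\,du .$$

Fourier inversion in polar coordinates gives $\widehat\Psi_j(ru)=Q_j(u)\hat\rho_j(r)$. For $|y|\ge\frac12$, the Funk–Hecke formula expresses $\Psi_j(y)$ through moments of $\rho_j''$ of order at most $\deg Q_j$. These vanish, so $\Psi_j$ has the required support.

By the bounds above, $\Psi=\sum_j\Psi_j$ converges in $\mathcal M$. Orthonormality of the profiles shows that its ray tensor is $T$.

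Finally, project the rays of an image of $\Psi_0+t\Psi$ onto $\hat\rho_1,\hat\rho_2,\hat\rho_3$. This gives a fixed nonzero multiple of $ge_\theta$. Integrating against $\cos\theta$ and $\sin\theta$ recovers $(\boldsymbol x,\boldsymbol y)$ as a bounded linear function of the image. So $g\mapsto o_g$ is an embedding. ∎

Taking $\mathcal K_0=0$ and adding a large radial function proves Theorem 2.1(c).

**Lemma B.2.** *Let $V\subset\mathcal M$ be nonempty and open. The closure of $\{c_\Psi:\Psi\in V\text{ regular}\}$ has nonempty interior in $\mathcal T$.*

*Proof.* Truncating a spherical harmonic expansion gives $\Psi_0\in V$ whose rays lie in a finite-dimensional space $\mathcal K_0$. Let $T_0$ be its ray tensor. Let $\mathcal X$ be the set of ray tensors of regular molecules in $V$.

For positive definite $T$, take $\Psi$ from Lemma B.1. For large $n$, the molecule $\Psi_0+\Psi/n$ is regular, lies in $V$ and has ray tensor $T_0+T/n^2$. So the sets $n^2(\overline{\mathcal X}-T_0)$ cover the open cone of positive definite tensors. By Baire's theorem, $\overline{\mathcal X}$ has nonempty interior. Now apply Theorem 2.1(b). ∎

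## C Proof of Theorem 2.3

**Twists** Use Euler angles $g=r_\alpha R_2(\beta)r_\gamma$, where $R_2$ rotates about the second axis. Put $\vartheta=d\gamma+\cos\beta\,d\alpha$. The angular velocity is

$$\xi=-\sin\beta\,d\alpha\;e_\beta+d\beta\;e_\alpha+\vartheta\,\boldsymbol z. \tag{10}$$

Let $s,t$ be smooth functions on $[0,\pi/2]$ that are constant near $0$ and vanish near $\pi/2$. Extend them by $s(\pi-\beta)=s(\beta)$ and $t(\pi-\beta)=-t(\beta)$. The *twist*

$$\Phi(g)=r_{s(\beta)}\,g\,r_{t(\beta)}$$

is a diffeomorphism that commutes with the right action of $H$. It preserves the Haar measure $\sin\beta\,d\alpha\,d\beta\,d\gamma$. It is the identity near $\beta=\pi/2$, so it is rigid only if it is the identity everywhere.

Below we specify tensors for $\beta<\pi/2$ and extend them antipodally. Put $E=e_\beta e_\alpha^T+e_\alpha e_\beta^T$. For functions $c_1,c_2,q$ of $\beta$,

$$\operatorname{div}\big(c_1e_\beta e_\beta^T+c_2e_\alpha e_\alpha^T+qE\big)=\big(c_1'+(c_1-c_2)\cot\beta\big)e_\beta-2b_q\,e_\alpha, \tag{11}$$

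where $b_q=-\frac12q'-q\cot\beta$.

**The molecules** Fix $m$ and consider the bands $B_j=\{(j-1)/m<\cos\beta<j/m\}$ for $1\le j\le m$. Choose nonzero smooth functions $q_j\ge0$, each compactly supported in $B_j$. For $\sigma\in\{\pm1\}^m$ and small $\delta>0$, put

$$c_\sigma=(\cos^2\beta+\delta^2)I+\delta^2\sum_j\sigma_jk_jq_jE .$$

The constants $k_j$ are chosen below and stay bounded as $\delta\to0$.

By Eq. 3, the first term corresponds to the ray tensor $du_3^2+\delta^2I$. Let $T_j$ correspond to $q_jE$. By equivariance, $T_j$ changes sign under every reflection in a plane containing the third axis. So its diagonal entries in the frame $(e_\beta,e_\alpha)$ vanish, and $T_j$ vanishes at the poles. Since $T_j$ is smooth, $|T_j(v,v)|\le C|du_3(v)||v|$. Consequently

$$T_\sigma(v,v)\ge du_3(v)^2+\delta^2|v|^2-C'\delta^2|du_3(v)||v| ,$$

which is positive definite for small $\delta$. Theorem 2.1(c) provides the molecules $\Psi_\sigma$.

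**The isometries** Write $\psi=(\alpha,\gamma)^T$. Eqs. 5, 10 and 11 give

$$G_\sigma=d\psi^TA\,d\psi+2\,n^Td\psi\,d\beta+(\cos^2\beta+\delta^2)\,d\beta^2 ,$$

where $n=\delta^2\sum_j\sigma_jk_jn_j$ and

$$A=\begin{pmatrix}\delta^2(1+\cos^2\beta)&2\delta^2\cos\beta\\2\delta^2\cos\beta&\sin^2\beta+2\delta^2\end{pmatrix},\qquad n_j=\begin{pmatrix}b_{q_j}\cos\beta-q_j\sin\beta\\ b_{q_j}\end{pmatrix}.$$

Let $\Phi_\sigma$ be the twist with $(s_\sigma',t_\sigma')^T=-A^{-1}n$. Completing the square gives

$$\Phi_\sigma^*G_\sigma=d\psi^TA\,d\psi+(\cos^2\beta+\delta^2-n^TA^{-1}n)\,d\beta^2 .$$

The $n_j$ have disjoint supports, so this metric does not depend on $\sigma$.

On these supports, $\delta^2A^{-1}\to\mathrm{diag}\big((1+\cos^2\beta)^{-1},0\big)$ uniformly as $\delta\to0$. Integrating by parts,

$$J_j:=\int(\delta^2A^{-1}n_j)_1\,d\beta\ \longrightarrow\ -\int q_j\left(\frac1{\sin\beta\,(1+\cos^2\beta)}+\frac{\sin^3\beta}{2(1+\cos^2\beta)^2}\right)d\beta<0 .$$

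Choose $k_j=\pi/(2J_j)$, which is bounded. Then $s_\sigma$ changes by exactly $-\sigma_j\pi/2$ across $B_j$. Also $t_\sigma\to0$ uniformly as $\delta\to0$.

If $\sigma\ne\sigma'$, then $s_\sigma-s_{\sigma'}$ takes the value $\pi$ or $-\pi$. So the twist $\Phi_\sigma\Phi_{\sigma'}^{-1}$ is not rigid. This proves (a).

**Lemma C.1.** *Let $o,o'$ be smooth $H$-equivariant embeddings of* SO(3) *into $L^2(\mathbb R^2)$ that induce the same metric. Take a pair of poses with $d_{ij}\le3\epsilon$, where $\epsilon$ is small. Then $|d_{ij}-d'_{ij}|=O(\epsilon^3)$, and $h_{ij}$ and $h'_{ij}$ differ by a rotation of angle $O(\epsilon^3)$. The constants are uniform over pairs.*

*Proof.* Put $W(p,p')=\|o_p-o_{p'}\|^2-\|o'_p-o'_{p'}\|^2$. Write nearby points as $\exp_x(\pm v/2)$, using the common metric. Then $W$ is smooth and even in $v$, and its quadratic part vanishes. Hence $W=O(|v|^4)$ and $dW=O(|v|^3)$.

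Both image distances are comparable to the Riemannian distance, so they differ by $O(|v|^3)$. This gives the first claim.

Since $H$ acts freely, both minimizers in Eq. 1 lie in one arc of $H$ of length $O(\epsilon)$. On this arc, the squared image distances have second derivatives bounded below by a positive constant. Their first derivatives differ by $O(\epsilon^3)$. This gives the second claim. ∎

**The graphs are indistinguishable** Generate the poses as $g_i=\Phi_\sigma(p_i)$, with the $p_i$ independent and uniform. By (a), Lemma C.1 applies to the images of any two of our molecules, viewed as functions of $p$. Eq. 6 forces $\epsilon\to0$.

Fix a reference $\sigma^0$. Let $\mathcal P$ be the set of pairs whose distance under $\sigma^0$ is at most $3\epsilon$. Then $\mathbb E|\mathcal P|=O(N^2\epsilon^2)$.

A pair outside $\mathcal P$ has distance greater than $2\epsilon$ under every $\sigma$. So the probability that any such pair is kept is at most $N^2e^{-(\log N)^2/2}\to0$.

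Conditionally on $(p_i)$, each pair in $\mathcal P$ contributes $O(\epsilon^6/\tau^2)$ to the Kullback–Leibler divergence between $\sigma$ and $\sigma^0$. The expected total is $O(N^2\epsilon^8/\tau^2)\to0$. By Pinsker's inequality, the joint law of $(p_i)$ and the graph under $\sigma$ is within $o(1)$ in total variation of its law under $\sigma^0$.

**The correlation bound** Average over a uniformly random $\sigma$. Up to an error $o(1)$, we may treat $\sigma$ as independent of $(p_i,\hat g_i)_i$. Let $s_i$ be the value of $s_\sigma$ at $p_i$. Replacing $g_i$ by $r_{s_i}p_i$ changes the correlation by at most $\max|t_\sigma|$.

Fix a chirality $\theta$. Combine the first two rows of $p_i(\hat g_ir_\theta)^{-1}$ into a vector $v_i\in\mathbb C^3$, so that $|v_i|^2=2$. Left multiplication by $r_{s_i}$ multiplies $v_i$ by $e^{\mathrm is_i}$ and fixes the third row. Hence

$$\Big\|\frac1N\sum_ir_{s_i}p_i(\hat g_ir_\theta)^{-1}\Big\|_F^2\le1+\Big|\frac1N\sum_ie^{\mathrm is_i}v_i\Big|^2 .$$

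Assign each $p_i$ to a band according to $|\cos\beta|$, which is uniform on $[0,1]$. Suppose a whole band lies between $p_i$ and $p_j$. Then $s_i-s_j$ contains an independent summand $\pm\pi/2$, so $\mathbb E_\sigma e^{\mathrm i(s_i-s_j)}=0$. The expected fraction of the remaining pairs is at most $3/m+1/N$. Summing the last term over both chiralities and using Jensen's inequality gives

$$\limsup_N\min_\sigma\mathbb E[\mathrm{corr}]\le\sqrt{\frac{1+12/m}{3}}+\max_{\sigma,\beta}|t_\sigma(\beta)| .$$

Take $m$ large and then $\delta$ small. This proves (b). ∎

## D Proof of Theorem 3.1

Let $\mathcal U\subset\mathcal T$ be the open set of tensors $c$ for which the matrix $G$ given by Eq. 5 is positive definite everywhere. Each $c\in\mathcal U$ defines an operator $\mathcal L$. Put $M=f_1\tilde c$.

Fix a ball $U$ from a countable base of SO(3), a set $K$ from a compact exhaustion of the domain of $\Theta$, and an integer $R$. Let $\mathcal E\subset\mathcal U$ consist of those $c$ for which Eq. 8 holds on $U$, with the arguments of $\Theta$ in $K$ and with all frequencies, eigenvalues and $L^2$ norms at most $R$. We allow $\varphi_\mu=0$. We show that $\mathcal E$ is closed in $\mathcal U$ and has empty interior.

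**Elliptic bounds** Locally, an eigenfunction of frequency $k$ has the form $\mathrm{Re}(\phi\,e^{\mathrm ik\gamma})$, where $\phi$ is a function on the sphere. It solves a divergence-form elliptic equation with real principal part $M$. The coefficients of this equation are smooth functions of $(\boldsymbol z,c,b,w)$.

We use the following interior estimate [14, Theorem 8.10]. If the principal coefficients are uniformly elliptic and bounded in $C^{j,1}$, and the right side is bounded in $H^j$, then an $H^1$-bounded solution is locally bounded in $H^{j+2}$. The energy identity gives the $H^1$ bound. Moving lower-order terms to the right and iterating, we obtain:

> If $(c,b,w)$ is bounded in $C^\ell$ and $G$ is uniformly positive definite, the eigenfunctions considered are bounded in $H^{\ell+1}$.

For a sequence in $\mathcal E$ that converges in $\mathcal U$, this holds for every $\ell$. Passing to a subsequence of eigenfunctions, eigenvalues and parameters shows that $\mathcal E$ is closed.

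**An identity** Since $\operatorname{div}(M\nabla\boldsymbol z)=\operatorname{div}M-\boldsymbol z\operatorname{tr}M$, applying $\mathcal L$ to Eq. 8 gives, on $U$,

$$\operatorname{div}M=\boldsymbol z\operatorname{tr}M-f_0\sum_\mu\lambda_\mu\varphi_\mu\,\partial_\mu\Theta+\sum_{\mu,\nu}\big(D\varphi_\mu^TM\,D\varphi_\nu+f_2\,X\varphi_\mu X\varphi_\nu\big)\partial_\mu\partial_\nu\Theta. \tag{12}$$

The right side contains no derivatives of the coefficients. For $\ell\ge2$, the space $H^\ell(U)$ is an algebra, and composition with a smooth compactly supported function preserves its bounded sets. We may cut $\Theta$ off outside a neighbourhood of $K$. So, under the hypotheses of the elliptic bound, $\operatorname{div}M$ is bounded in $H^\ell(U)$ for $c\in\mathcal E$.

**An oscillating perturbation** Suppose $\mathcal E$ has an interior point $c$. After adding a small multiple of $z_3^2I$ if necessary, we may assume that $b\ne0$ at some pose of $U$. Choose $\ell\ge2$ so that $\mathcal E$ contains every smooth tensor close enough to $c$ in $C^\ell$.

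Let $\dot M$ be the derivative of $M$ with respect to $w$, at fixed $(\boldsymbol z,c,b)$. Since $\partial_w\tilde c=aa^T$, the tensor $\dot M$ equals $f_1aa^T$ plus a multiple of $\tilde c$. These have ranks one and two where $b\ne0$, so $\dot M\ne0$ there. Choose a coordinate $z_j$ with $\dot M\nabla z_j\ne0$ at such a pose. Put

$$c_\omega=c+\phi_\omega I,\qquad\phi_\omega=\omega^{-\ell-2}\cos(\omega z_j).$$

For large $\omega$, we have $c_\omega\in\mathcal E$. By Eq. 5,

$$b_\omega=b-\tfrac12\nabla\phi_\omega,\qquad w_\omega=w+2\phi_\omega+\tfrac12\Delta\phi_\omega .$$

Thus $(c_\omega,b_\omega,w_\omega)$ is bounded in $C^\ell$ and converges uniformly. By Eq. 12, $\operatorname{div}M_\omega$ is bounded in $H^\ell(U)$. On the other hand, the chain rule gives, uniformly,

$$\operatorname{div}M_\omega=\operatorname{div}M+\tfrac12\,\omega^{1-\ell}\,|\nabla z_j|^2\sin(\omega z_j)\,\dot M\nabla z_j+O(\omega^{-\ell}). \tag{13}$$

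Choose $\chi\in C_c^\infty(U)$, supported where $\nabla z_j\ne0$, such that $\int\chi|\nabla z_j|^2\dot M\nabla z_j\,dg\neq0$. Integrate Eq. 13 against $\omega^{\ell-1}\chi\sin(\omega z_j)$.

After $\ell$ integrations by parts, the terms $\operatorname{div}M_\omega$ and $\operatorname{div}M$ contribute $O(\omega^{-1})$. The remainder also contributes $O(\omega^{-1})$. The oscillating term tends to one quarter of the nonzero integral above. This is a contradiction, so $\mathcal E$ has empty interior.

**Conclusion** The closure of $\mathcal E$ lies in $\mathcal E\cup\partial\mathcal U$, so it is nowhere dense in $\mathcal T$. By Lemma B.2 and the continuity of $\Psi\mapsto c_\Psi$, the regular molecules with $c_\Psi\in\mathcal E$ form a nowhere dense set. Any instance of Eq. 8, after shrinking its open set, belongs to one of the countably many choices of $(U,K,R)$. ∎

**Proof of Corollary 3.2** For (a), the three eigenvectors form a $3\times2$ matrix at each pose. The estimated viewing direction is the normalized cross product of its columns. This map, followed by multiplication by a matrix $\zeta$, is a readout.

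For (b), suppose the estimator is exact on an open product $U\times U'$. Choose three poses in $U'$ with linearly independent viewing directions. On $U$, the vector $\boldsymbol z$ is a linear function of its three similarities to these poses. This is a readout whose parameters are that linear map and the eigenfunction values at the three poses. ∎

## E Proof of Proposition 5.1

Let $q\ne0$ be a smooth function supported in a fixed compact subinterval of $(0,\pi/2)$, and small in $C^\infty$. Define $w$ as a function of $(\beta,\lambda)$ by taking the positive root of

$$w=2\lambda+q^2/\lambda+b_q^2/w .$$

Solve the equation $\lambda'=(w-2\lambda)\cot\beta$ with $\lambda(\pi/2)=1$. For small $q$, the solution exists and is close to $1$. Outside the support of $q$, it is locally constant and $w=2\lambda$. Hence

$$c=\lambda\,e_\beta e_\beta^T+(w-\lambda)\,e_\alpha e_\alpha^T+qE$$

is smooth and close to $I$. By Theorem 2.1, it comes from a nonnegative regular molecule with $T$ close to $I$.

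Eqs. 5 and 11 give $b=b_qe_\alpha$ and $\operatorname{div}b=0$. So the function $w=\operatorname{tr}c$ is indeed the corresponding block of $G$. Using Eq. 10 and the equation defining $w$,

$$G=w\Big(\vartheta+\frac{b_q}w\,d\beta\Big)^2+\lambda\Big(d\beta^2+\big(\sin\beta\,d\alpha-\tfrac q\lambda\,d\beta\big)^2\Big).$$

Let $\Phi$ be the twist with $s'=q/(\lambda\sin\beta)$ and $t'=-s'\cos\beta-b_q/w$. It is not rigid, because $q\ne0$. Then

$$\Phi^*G=w\,\vartheta^2+\lambda\,(d\beta^2+\sin^2\beta\,d\alpha^2).$$

In the coordinate $\Phi^{-1}(g)$, the poses are therefore uniform, $a=0$ and $\tilde c=\lambda I$. The nearest-neighbour weights give $f_0=1$ and $f_1\tilde c=I$. This is the operator of the ideal model. ∎
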